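# Dimension-Independent Local Convergence of an Affine-Scaling Interior-Point Algorithm without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze a modified affine-scaling interior-point algorithm for nonlinear programming, allowing quasi-Newton Hessians and inexact linear solves. We assume quantitative forms of smoothness, regularity, and strong second-order sufficiency, but not strict complementarity. The radius of convergence and the linear rate involve no further dependence on the problem or on its dimension. If a certain coupling matrix is bounded in the Schatten $p$-norm, $2\le p<\infty$, then $N$ iterations with exact Hessians and small square-summable tolerances reduce the error by a factor $(CN^{-1/p})^N$, again in every dimension. A similar bound holds for the Powell symmetric Broyden update. With exact Hessians, the resulting complexity is asymptotically optimal within a factor of two among deterministic methods that use only gradients, Hessian-vector products, and diagonally scaled Newton systems.

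**Keywords:** interior-point methods, affine scaling, local convergence, mesh independence, nonlinear programming

## 1. Introduction

Interior-point methods treat inequality constraints at the price of one linear system per iteration, which makes them attractive for large problems. Such problems often come in families, like the discretizations of an optimal control problem. A local convergence theorem describes the whole family only if its constants do not deteriorate along it. We begin by reviewing the local theory from this point of view.

Primal-dual methods were analyzed by El-Bakry et al. [7] and Yamashita and Yabe [29]. The affine scaling of Coleman and Li [2] was applied to discretized control problems by Dennis et al. [4], and its local theory for general nonlinear programs is due to Vicente [27]. Under regularity, second-order sufficiency, and strict complementarity, he gave q-linear, q-superlinear, and q-quadratic rates, allowing quasi-Newton updates and inexact solves. The constants in these results depend on the smallest sum of a variable and its bound multiplier at the solution. In control problems this margin typically tends to zero with the mesh size.

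Heinkenschloss et al. [11] and Kanzow and Klug [15] removed strict complementarity for problems with simple bounds, and Ulbrich [23] did so for mixed complementarity problems. These are asymptotic results for one problem of fixed dimension. Weaker assumptions [9, 17] and mesh-independent quadratic convergence [6] are available for methods that keep the inequalities in the subproblem, but their steps are no longer given by a linear system.

In function space, superlinear convergence of interior-point methods was proved by Ulbrich and Ulbrich [25, 26] and Schiela and Weiser [21] under strict complementarity conditions. Semismooth Newton methods converge superlinearly on a fixed problem without such conditions (Hintermüller et al. [12], Ulbrich [24]). However, the explicit rates in [24] restrict the measure of the nearly degenerate set, and the mesh-independence theorem of Hintermüller and Ulbrich [13] assumes strict complementarity.

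We know of no superlinear bound for a method based on linear systems that is uniform in the dimension and free of complementarity conditions, even for quadratic programs with simple bounds. This paper proves one. Our main estimate bounds the sum of the squares of the first $N$ error quotients in terms of the $N$ largest singular values of a coupling matrix. The reason is that a bound disturbs the Newton step significantly only while the error is comparable with the margin of that bound. Different iterations are therefore disturbed in almost orthogonal directions. We also prove a lower bound of the same form in a query model.

The algorithm differs from that of [27] in three ways, each with a precedent:

- The scaling is normalized as in the affine-scaling complementarity function of Ulbrich [23].
- The step length is replaced by a componentwise update. It combines a projection, as in [11], with a linearized form of the smoothing step of Kelley and Sachs [16] and Ulbrich and Ulbrich [25].
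- Unsuccessful steps are replaced by gradient steps for the Fischer-Burmeister merit function [10], as in De Luca et al. [3].

Our rate resembles that of Winther [28] for conjugate gradients and those in [14, 20] for unconstrained quasi-Newton methods. The final use of the arithmetic-geometric mean inequality is borrowed from that literature. Our analysis is local and keeps a regularity assumption. Section 2 describes the algorithm, Section 3 contains the estimates, and Section 4 proves the rates and the lower bound.

## 2. The affine-scaling interior-point algorithm

The problem under study is

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)=0,\quad x\ge0,\tag{1}$$

where $f$ and $g$ map an open subset of $\mathbb R^n$ to $\mathbb R$ and $\mathbb R^m$. The case $m=0$ is allowed. Unmarked norms are $\ell_2$ norms, and $\|\cdot\|_F$ is the Frobenius norm. Maxima, minima, and absolute values of vectors are taken componentwise.

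### 2.1. Motivation

Let $\ell(x,\lambda)=f(x)+\lambda^\top g(x)$, $w=(x,\lambda)$, and $z(w)=\nabla_x\ell(x,\lambda)$. Define

$$G(w)=\begin{pmatrix}z(w)\\ g(x)\end{pmatrix},\qquad B(w)=G'(w)=\begin{pmatrix}\nabla^2_{xx}\ell(w)&\nabla g(x)\\ \nabla g(x)^\top&0\end{pmatrix}.$$

The first-order conditions for (1) are $\min\{x,z(w)\}=0$ and $g(x)=0$.

When $z_i\ge0$, the Coleman-Li scaling linearizes $x_iz_i=0$. This is slow when both factors are small. For $f(x)=x^2/2+\gamma x$ with $\gamma>0$, the exact iteration of [27] gives $x_{k+1}\ge x_k/3$ as long as $x_k\ge\gamma$. Thus it has no superlinear rate that is uniform in $\gamma$.

For $x>0$ we use instead

$$d_i=\frac{x_i}{x_i+\max\{z_i(w),0\}},\qquad D=\operatorname{diag}(d_i),\qquad E=(I-D)^2,\qquad F(w)=\begin{pmatrix}Dz(w)\\ g(x)\end{pmatrix}.$$

The function $F$ measures optimality, because

$$\tfrac12|\min\{x_i,z_i\}|\le|d_iz_i|\le|\min\{x_i,z_i\}|.\tag{2}$$

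Let $w_*$ satisfy the first-order conditions. Write $z_*=z(w_*)$, $H_*=\nabla^2_{xx}\ell(w_*)$, $\nabla g_*=\nabla g(x_*)$, and $B_*=B(w_*)$. The vector of margins is $\gamma=x_*+z_*$. Its components may be zero or arbitrarily small.

**Assumption 2.1.** There are constants $0<\delta\le1\le L$ with the following properties.

1. On the ball $\|w-w_*\|\le\delta$, the matrix $B(w)$ is defined, has norm at most $L$, and is Lipschitz continuous with constant $L$.
2. For every index set $\mathcal J$ with $\|\gamma_{\mathcal J}\|\le\delta$, the sets $\mathcal I=\{i\notin\mathcal J:(x_*)_i>0\}$ and $\mathcal A=\{i\notin\mathcal J:(z_*)_i>0\}$ satisfy

$$\|(\nabla g_*\xi)_{\mathcal I}\|\ge\delta\|\xi\|\quad\text{for all }\xi\in\mathbb R^m,\tag{3}$$

$$v^\top H_*v\ge\delta\|v\|^2\quad\text{if }\nabla g_*^\top v=0\text{ and }v_{\mathcal A}=0.\tag{4}$$

If $\delta$ is smaller than every positive $\gamma_i$, then (3) and (4) express regularity and strong second-order sufficiency. Hence every problem covered by [27] satisfies Assumption 2.1.

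The constant $\delta$ need not be related to the small margins, however. Suppose that (3) holds with $\mathcal I=\{i:(x_*)_i>\delta\}$ and that (4) holds with $\mathcal A=\emptyset$. Then item 2 holds whatever the other margins are.

The superlinear rate is governed by the *coupling matrix*

$$K=\begin{pmatrix}H_*-I\\ \nabla g_*^\top\end{pmatrix}\Pi,$$

where $\Pi$ is the coordinate projector onto the indices with $\gamma_i\le\delta$. Its singular values are $\sigma_1\ge\sigma_2\ge\cdots$, continued by zeros, and its Schatten norms are $\|K\|_{S_p}=(\sum_i\sigma_i^p)^{1/p}$. A known positive diagonal part of the Hessian can be turned into $I$ by rescaling the variables.

As an example, consider minimizing $\frac12\|Su-y\|^2+\frac12\|u\|^2$ over $u\ge0$ in $L^2$, with $S$ linear and compact. Discretize $u$ by piecewise constants, using the normalized indicator functions as a basis. For every mesh and every $y$, Assumption 2.1 holds with $\delta=1$ and $L=1+\|S\|^2$, and $\sigma_i\le\sigma_i(S)^2$. If $S$ is the inverse Dirichlet Laplacian on a bounded domain in two or three dimensions, then $\sigma_i(S)=\mathcal O(i^{-2/3})$, so $\|K\|_{S_2}$ is bounded uniformly.

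### 2.2. Algorithm and notation

A subscript $k$ denotes evaluation at $w_k$. Let $H_k$ be a symmetric approximation to $\nabla^2_{xx}\ell(w_k)$. The matrix $B_k$ and the linear model of $G$ are

$$B_k=\begin{pmatrix}H_k&\nabla g_k\\ \nabla g_k^\top&0\end{pmatrix},\qquad \begin{pmatrix}\bar z_k(w)\\ \bar g_k(w)\end{pmatrix}=G(w_k)+B_k(w-w_k).$$

Given $\tau_k\in(0,1)$, we keep the iterates strictly positive by means of

$$P_k(w)=\big(\max\{x-\bar z_k(w),\,(1-\tau_k)x_k\},\ \lambda\big).$$

The safeguard uses $\varphi(a,b)=a+b-\sqrt{a^2+b^2}$, applied componentwise, and

$$\Phi_k(w)=\big(\varphi(x,\bar z_k(w)),\ \bar g_k(w)\big),\qquad \Psi_k=\tfrac12\|\Phi_k\|^2.$$

The vector $\hat e\in\mathbb R^{n+m}$ consists of $n$ ones followed by $m$ zeros.

**Algorithm 2.1 (Safeguarded affine-scaling interior-point algorithm)**

1. Choose $\nu\in(0,1)$ and $w_0$ with $x_0>0$.
2. For $k=0,1,\dots$ do

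   2.1 Choose $H_k$, $\mu_k\ge0$, and $\tau_k\in(0,1)$. Find an approximate solution $\Delta w_k$ of
   $$\begin{pmatrix}D_k^2H_k+E_k&D_k^2\nabla g_k\\ \nabla g_k^\top&0\end{pmatrix}\Delta w=-F_k+\mu_k\hat e.\tag{5}$$

   2.2 Set $w_k^+=P_k(w_k+\Delta w_k)$. If $\|F(w_k^+)\|\le\nu\|F_k\|$, set $w_{k+1}=w_k^+$.

   2.3 (Safeguard) Otherwise, starting from $w^{(0)}=w_k$, iterate
   $$w^{(j+1)}=w^{(j)}-\frac{\nabla\Psi_k(w^{(j)})}{45L^2}$$
   until $\|F(P_k(w^{(j)}))\|\le\nu\|F_k\|$. Set $w_{k+1}=P_k(w^{(j)})$.

The safeguard solves no linear system. The algorithm stops if $F_k=0$, and we disregard this case. In the analysis we write

$$\rho_k=\|w_k-w_*\|,\qquad U_k=H_k-H_*,\qquad s_k=x_{k+1}-x_k.$$

### 2.3. Inexactness

The computed step satisfies (5) with a residual $r_k$ added to the right-hand side. All the tolerances are collected in

$$\eta_k=1-\tau_k+\frac{\|\mu_k\hat e+r_k\|}{\|F_k\|}.$$

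In contrast with [27], no condition is placed on the quotients $(r_k)_i/(x_k)_i$.

### 2.4. Differentiability

For $x_i>0$, the product $d_iz_i$ is a continuously differentiable function of $(x_i,z_i)$, with partial derivatives $(1-d_i)^2$ and $d_i^2$. Thus the matrix in (5) is the Jacobian of $F$ when $H_k$ is exact. The product is also positively homogeneous of degree one, so

$$d_iz_i=(1-d_i)^2x_i+d_i^2z_i.$$

Divide row $i\le n$ of (5) by $d_i^2+(1-d_i)^2\in[\frac12,1]$. We find that $\hat w=(\hat x,\hat\lambda)=w_k+\Delta w_k$ satisfies

$$\left\|\begin{pmatrix}(I-\Theta_k)\hat x+\Theta_k\bar z_k(\hat w)\\ \bar g_k(\hat w)\end{pmatrix}\right\|\le2\eta_k\|F_k\|,\tag{6}$$

where $\Theta_k$ is diagonal with entries

$$(\Theta_k)_{ii}=\frac{(x_k)_i^2}{(x_k)_i^2+\max\{(z_k)_i,0\}^2}.$$

We call $\Theta=\operatorname{diag}(\theta_i)$ a *weight* if all $\theta_i\in[0,1]$. For a weight $\Theta$ and a matrix $B$ of order $n+m$, put

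$$A(\Theta,B)=\begin{pmatrix}I-\Theta&0\\0&0\end{pmatrix}+\begin{pmatrix}\Theta&0\\0&I\end{pmatrix}B,\qquad \zeta(\Theta)=(I-\Theta)x_*+\Theta z_*.$$

The row-scaled matrix of (5) is $A(\Theta_k,B_k)$. Let $\theta_i^*=1$ if $(x_*)_i>0$, and $\theta_i^*=0$ otherwise. Then

$$\zeta_i(\Theta)=|\theta_i-\theta_i^*|\,\gamma_i.\tag{7}$$

The vector $\zeta_k=\zeta(\Theta_k)$ measures the error caused by not knowing the active set.

## 3. Technical lemmas

Assumption 2.1 is in force throughout. Unless stated otherwise, the constants in this section depend only on $\delta$ and $L$. This includes the generic constant $C$ and the constants implicit in $\mathcal O(\cdot)$.

**Lemma 3.1.** *There are $\epsilon_1\in(0,1]$ and $\kappa_1\ge1$ such that $A(\Theta,B)$ is nonsingular and $\|A(\Theta,B)^{-1}\|\le\kappa_1$ whenever $\Theta$ is a weight, $\|\zeta(\Theta)\|\le\epsilon_1$, and $\|B-B_*\|\le\epsilon_1$.*

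**Proof:** First let $\mathcal J,\mathcal I,\mathcal A$ be as in Assumption 2.1, and suppose that $\theta_i=\theta_i^*$ outside $\mathcal J$. Given $(u,\xi)$, put

$$s=H_*u+\nabla g_*\xi,\qquad (a,b)=A(\Theta,B_*)(u,\xi),\qquad \omega=\|(a,b)\|.$$

Then $s_{\mathcal I}=a_{\mathcal I}$, $u_{\mathcal A}=a_{\mathcal A}$, and $b=\nabla g_*^\top u$. By (3), $\delta\|\xi\|\le\omega+L\|u\|$, and so $\|\xi\|+\|s\|\le C(\omega+\|u\|)$.

Each $a_i$ is a convex combination of $u_i$ and $s_i$. If $u_is_i>0$, this gives $\min\{|u_i|,|s_i|\}\le|a_i|$. Hence $u_is_i\le|a_i|(|u_i|+|s_i|)$ for every $i$, and

$$u^\top H_*u=u^\top s-b^\top\xi\le C\omega(\omega+\|u\|).$$

By (3), there is a vector $u'$ supported in $\mathcal I\cup\mathcal A$ with $u'_{\mathcal A}=a_{\mathcal A}$, $\nabla g_*^\top u'=b$, and $\|u'\|\le C\omega$. Applying (4) to $v=u-u'$ yields $\delta\|v\|^2\le C\omega(\omega+\|v\|)$. Thus $\|v\|\le C\omega$, and consequently $\|(u,\xi)\|\le C_0\omega$ for a constant $C_0\ge1$.

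For the general case, let $t=1/(4C_0(1+L))$, $\epsilon_1=\delta t$, and $\mathcal J=\{i:|\theta_i-\theta_i^*|>t\}$. By (7), $\|\gamma_{\mathcal J}\|\le\delta$. Obtain $\Theta'$ from $\Theta$ by replacing $\theta_i$ with $\theta_i^*$ outside $\mathcal J$. The first part applies to $\Theta'$, and

$$\|A(\Theta,B)-A(\Theta',B_*)\|\le\epsilon_1+t(1+L)\le\frac1{2C_0}.$$

The result follows with $\kappa_1=2C_0$. □

The next lemma gives error bounds for the linear model and for the problem itself.

**Lemma 3.2.** *There are $\epsilon_2\in(0,\delta]$ and $\kappa_2\ge1$ such that the following statements hold for $\|w-w_*\|\le\epsilon_2$.*

1. *If $(z-z_*,b)=B(w-w_*)+\pi$, where $\|B-B_*\|\le\epsilon_1$ and $\|\pi\|\le\epsilon_2$, then*
$$\|w-w_*\|\le\kappa_1\big(\|(\min\{x,z\},b)\|+\|\pi\|\big).\tag{8}$$
2. *If $x>0$, then*
$$\kappa_2^{-1}\|w-w_*\|\le\|F(w)\|\le\kappa_2\|w-w_*\|.\tag{9}$$

**Proof:** Let $h_i$ be the distance between $(x_i,z_i)$ and $((x_*)_i,(z_*)_i)$. Since $\min\{x_*,z_*\}=0$, the number $\min\{x_i,z_i\}$ lies between $(x-x_*)_i$ and $(z-z_*)_i$. Hence

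$$\min\{x,z\}=(I-\Theta)(x-x_*)+\Theta(z-z_*)$$

for some weight $\Theta$. We may take $\theta_i=\theta_i^*$ whenever $h_i<\gamma_i/2$. Then (7) gives $\|\zeta(\Theta)\|\le2\|h\|\le C\epsilon_2\le\epsilon_1$ for small $\epsilon_2$. The vector $(\min\{x,z\},b)$ differs from $A(\Theta,B)(w-w_*)$ by at most $\|\pi\|$, so Lemma 3.1 gives (8).

For (9), take $(z,b)=G(w)$ and $B=B_*$, so that $\|\pi\|\le\frac L2\|w-w_*\|^2$. The lower bound follows from (2) and (8) for small $\epsilon_2$. The upper bound follows from (2), the inequality $|\min\{x_i,z_i\}|\le h_i$, and the Lipschitz continuity of $G$. □

We now record three estimates at an iterate with $x_k>0$ and $\rho_k\le\delta$. First, $\|B_k-B_*\|\le\|U_k\|+L\rho_k$, and Taylor's theorem gives

$$(\bar z_k(w)-z_*,\ \bar g_k(w))=B_k(w-w_*)+\pi_k,\qquad \|\pi_k\|\le\|U_k(x_k-x_*)\|+C\rho_k^2,\tag{10}$$

with $\pi_k$ independent of $w$.

Second, the identity $x_*=\max\{x_*-z_*,(1-\tau_k)x_*\}$ implies

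$$\|P_k(w)-w_*\|\le\|(x-x_*)-(\bar z_k(w)-z_*)\|+\|\lambda-\lambda_*\|+\eta_k\rho_k.\tag{11}$$

Third, let $(h_k)_i$ be the distance between $((x_k)_i,(z_k)_i)$ and $((x_*)_i,(z_*)_i)$, so that $\|h_k\|\le(1+L)\rho_k$. Then $(\zeta_k)_i=0$ if $\gamma_i=0$, and otherwise

$$0\le(\zeta_k)_i\le\min\left\{\gamma_i,\ \frac{(h_k)_i^2}{\gamma_i}\right\}\le(h_k)_i.\tag{12}$$

Indeed, $((x_*)_i,(z_*)_i)$ lies on a coordinate axis at distance $\gamma_i$ from the origin. The point $((x_k)_i,\max\{(z_k)_i,0\})$ is within $(h_k)_i$ of it. The sine of the angle between this point and that axis is therefore at most $(h_k)_i/\gamma_i$. The square of this sine is $|(\Theta_k)_{ii}-\theta_i^*|$, and (7) gives (12).

The vector $\zeta_k$ can be as large as the current error. The purpose of $P_k$ is to cancel its direct effect, leaving only what passes through $K$ and $U_k$.

**Lemma 3.3.** *There is $\epsilon_3\in(0,\epsilon_2]$ such that, if $x_k>0$ and $\rho_k+\|U_k\|+\eta_k\le\epsilon_3$, then the matrix in (5) is nonsingular, $\|w_k^+-w_*\|\le\epsilon_2$, and*

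$$\|w_k^+-w_*\|\le C\big(\|K\zeta_k\|+\|U_k\zeta_k\|+\|U_k(x_k-x_*)\|+(\eta_k+\rho_k)\rho_k\big).\tag{13}$$

**Proof:** Let $\omega$ denote the expression in parentheses in (13). By (12), $\|\zeta_k\|\le C\rho_k$. Thus Lemma 3.1 applies to $A=A(\Theta_k,B_k)$ for small $\epsilon_3$. Also by (12),

$$\|(I-\Pi)\zeta_k\|\le\|h_k\|^2/\delta\le C\rho_k^2.$$

Put $v=(\Pi\zeta_k,0)$. From (6), (9), and (10),

$$A(\hat w-w_*)=-v+\mathcal O(\omega).$$

The definition of $K$ gives $B_*v=v+K\zeta_k$. Hence $B_kv=v+\mathcal O(\omega)$, and so $Av=v+\mathcal O(\omega)$. It follows that $A(\hat w-w_*+v)=\mathcal O(\omega)$. Lemma 3.1 now yields

$$\hat x-x_*=-\Pi\zeta_k+\mathcal O(\omega),\qquad \hat\lambda-\lambda_*=\mathcal O(\omega).$$

Substituting in (10) and using $B_kv=v+\mathcal O(\omega)$ again, we get

$$\bar z_k(\hat w)-z_*=-\Pi\zeta_k+\mathcal O(\omega).$$

The two terms $\Pi\zeta_k$ cancel in (11), which proves (13). Since $\omega\le C\rho_k$, the remaining assertion holds for small $\epsilon_3$. □

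**Lemma 3.4.** *There are $\epsilon_4\in(0,\epsilon_3]$ and an integer $J$, depending only on $\delta,L,\nu$, with the following property. If $x_k>0$ and $\rho_k+\|U_k\|+\eta_k\le\epsilon_4$, then the safeguard stops after at most $J$ steps, and it evaluates $F$ only within distance $\epsilon_2$ of $w_*$.*

**Proof:** Away from the origin, the partial derivatives $\varphi_a,\varphi_b$ are nonnegative and their sum lies in $[2-\sqrt2,2+\sqrt2]$. At the origin, assign the value $1$ to both. Then $\varphi=a\varphi_a+b\varphi_b$ and $\nabla(\varphi^2/2)=\varphi\cdot(\varphi_a,\varphi_b)$ everywhere.

Away from the origin, the Hessian of $\varphi^2/2$ has norm at most $(1+\sqrt2)^2+(1+\sqrt2)<9$. Since $\|B_k\|\le L+1$, the gradient of $\Psi_k$ has Lipschitz constant at most $9(1+\|B_k\|^2)\le45L^2$.

At a point $w$, let $\theta_i=\varphi_b/(\varphi_a+\varphi_b)$, evaluated at $(x_i,\bar z_k(w)_i)$. Then

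$$\nabla\Psi_k(w)=A(\Theta,B_k)^\top Q\,\Phi_k(w),$$

where $Q$ is diagonal with entries in $[\frac12,4]$. Moreover,

$$(\varphi_a+\varphi_b)\,\zeta_i(\Theta)=\varphi(x_i,\bar z_k(w)_i)-\varphi_a\,(x-x_*)_i-\varphi_b\,(\bar z_k(w)-z_*)_i.$$

The function $\varphi$ is Lipschitz continuous and vanishes at $((x_*)_i,(z_*)_i)$. By (10), therefore, $\|\zeta(\Theta)\|\le C(\|w-w_*\|+\rho_k)$. For small $\epsilon_4$, Lemma 3.1 shows that

$$(2\kappa_1)^{-1}\|\Phi_k(w)\|\le\|\nabla\Psi_k(w)\|\le C\|\Phi_k(w)\|$$

on a ball about $w_*$ whose radius is at most $\epsilon_2$ and depends only on $\delta$ and $L$.

A gradient step decreases $\Psi_k$ by at least $\|\nabla\Psi_k\|^2/(90L^2)$. A step taken from this ball thus multiplies $\|\Phi_k\|$ by at most a constant $q<1$, and has length at most $C\|\Phi_k\|$. Since $\|\Phi_k(w_k)\|\le C\rho_k$, induction shows that for small $\epsilon_4$ all the $w^{(j)}$ remain in the ball and $\|\Phi_k(w^{(j)})\|\le Cq^j\rho_k$.

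We use the inequality $(2-\sqrt2)|\min\{a,b\}|\le|\varphi(a,b)|$ of Tseng [22]. Together with (8), (10), and (11), it gives

$$\|P_k(w^{(j)})-w_*\|\le C(q^j+\epsilon_4)\rho_k.$$

This is at most $\epsilon_2$ for small $\epsilon_4$. By (9), $\|F(P_k(w^{(j)}))\|\le C(q^j+\epsilon_4)\|F_k\|$. It remains to choose $J$ and $\epsilon_4$ so that $C(q^J+\epsilon_4)\le\nu$. □

The last lemma takes the place of strict complementarity. It says that the normalized vectors

$$a_k=\zeta_k/\rho_k$$

satisfy Bessel's inequality up to a constant, whatever the margins are.

**Lemma 3.5.** *Suppose that $x_k>0$, $0<\rho_k\le\delta$, and*

$$\rho_j\le\kappa_2^2\,\nu^{j-k}\rho_k\qquad\text{for all }j\ge k\ge0.\tag{14}$$

*Then there is $\kappa_3$, depending only on $\delta,L,\nu$, such that for every matrix $Y$ with $n$ columns and every $N\ge1$,*

$$\sum_{k=0}^{N-1}\|Ya_k\|^2\le\kappa_3\sum_{i=1}^N\sigma_i(Y)^2.\tag{15}$$

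**Proof:** The components of $h_k$ need not decrease, so we replace them by the envelope

$$(\bar h_k)_i=\sup_{j\ge k}\ \nu^{(k-j)/2}(h_j)_i.$$

By (14),

$$\|\bar h_k\|^2\le\sum_{j\ge k}\nu^{k-j}\|h_j\|^2\le\frac{(1+L)^2\kappa_2^4}{1-\nu}\,\rho_k^2.$$

Also, $h_k\le\bar h_k$ and $\bar h_{k+1}\le\nu^{1/2}\bar h_k$. Define

$$\psi_{ki}=\min\left\{\frac{\gamma_i}{(\bar h_k)_i},\ \frac{(\bar h_k)_i}{\gamma_i}\right\},$$

with $\psi_{ki}=0$ if $\gamma_i$ or $(\bar h_k)_i$ vanishes. By (12), $0\le(\zeta_k)_i\le\psi_{ki}(\bar h_k)_i$.

Fix $i$ with $\gamma_i>0$. Each increment of $k$ multiplies $(\bar h_k)_i/\gamma_i$ by at most $\nu^{1/2}$. We sum separately over the $k$ for which this quotient is at least one and over those for which it is less than one. Each sum is dominated by a geometric series, and

$$\sum_{k\ge0}\psi_{ki}^2\le\frac2{1-\nu}.$$

For any $v\in\mathbb R^n$, the Cauchy-Schwarz inequality now gives

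$$\sum_{k\ge0}(v^\top a_k)^2\le\sum_{k\ge0}\frac{\|\bar h_k\|^2}{\rho_k^2}\sum_{i=1}^n\psi_{ki}^2v_i^2\le\kappa_3\|v\|^2,\qquad \kappa_3=\frac{2(1+L)^2\kappa_2^4}{(1-\nu)^2}.$$

Thus $W=\sum_{k<N}a_ka_k^\top$ has rank at most $N$ and eigenvalues in $[0,\kappa_3]$. The left-hand side of (15) equals $\operatorname{tr}(YWY^\top)$. It is therefore at most $\kappa_3\sum_l\|Yv_l\|^2$, where the $v_l$ are at most $N$ orthonormal eigenvectors of $W$. By Ky Fan's maximum principle [8], this last sum does not exceed the sum of the $N$ largest eigenvalues of $Y^\top Y$. □

## 4. Local convergence

As in [1, 27], we impose the bounded deterioration property

$$\|U_{k+1}\|_M\le(1+\beta_1\bar\rho_k)\|U_k\|_M+\beta_2\bar\rho_k,\qquad \bar\rho_k=\max\{\rho_k,\rho_{k+1}\},\tag{16}$$

where $\beta_1,\beta_2\ge0$ and $\|\cdot\|_M$ is any matrix norm that dominates the $\ell_2$ norm. Exact Hessians satisfy (16) in the $\ell_2$ norm, since $\|U_k\|\le L\rho_k$.

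So does the Powell symmetric Broyden (PSB) update [19],

$$H_{k+1}=H_k+q_ku_k^\top+u_kq_k^\top-(q_k^\top u_k)u_ku_k^\top,\qquad u_k=\frac{s_k}{\|s_k\|},\quad q_k=\frac{y_k-H_ks_k}{\|s_k\|}.$$

Here $y_k=z(x_{k+1},\lambda_{k+1})-z(x_k,\lambda_{k+1})$, and $u_k=q_k=0$ if $s_k=0$. For $\bar\rho_k\le\delta/2$ we have $\|y_k-H_*s_k\|\le2L\bar\rho_k\|s_k\|$, and substitution gives

$$U_{k+1}=(I-u_ku_k^\top)U_k(I-u_ku_k^\top)+R_k,\qquad \|R_k\|_F\le6L\bar\rho_k.\tag{17}$$

For these two choices we take $\|\cdot\|_M=\|\cdot\|$, $\beta_1=0$, and $\beta_2=6L$.

The first theorem is a uniform counterpart of [27, Theorem 4.1]. Unlike that result, it requires $\tau_k$ to be close to one.

**Theorem 4.1.** *Let Assumption 2.1 and (16) hold. There is $\epsilon\in(0,1]$, depending only on $\delta,L,\nu,\beta_1,\beta_2$, such that if*

$$x_0>0,\qquad \rho_0\le\epsilon,\qquad \|U_0\|_M\le\epsilon,\qquad \eta_k\le\epsilon\ \text{ for all }k,$$

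*then Algorithm 2.1 is well defined, $x_k>0$, and*

$$\|F_{k+1}\|\le\nu\|F_k\|,\qquad \rho_j\le\kappa_2^2\nu^{j-k}\rho_k\quad(j\ge k\ge0).$$

*Each iteration uses one linear system and at most $J$ safeguard steps.*

**Proof:** We show by induction that $\rho_k+\|U_k\|+\eta_k\le\epsilon_4$. This holds for $k=0$ if $3\epsilon\le\epsilon_4$. Suppose that it holds for all indices below $k$.

By Lemmas 3.3 and 3.4, the iterates $w_0,\dots,w_k$ are defined and satisfy (9). Their $x$-components are positive by the definition of $P_j$. The acceptance tests and (9) give (14) for indices up to $k$. In particular,

$$\sum_{j<k}\bar\rho_j\le s:=\frac{\kappa_2^2\epsilon}{1-\nu}.$$

By (16), $\|U_k\|\le\exp(\beta_1s)(\epsilon+\beta_2s)$. Hence $\rho_k+\|U_k\|+\eta_k\le C\epsilon$, with $C$ depending only on the listed constants. A small $\epsilon$ closes the induction.

We decrease $\epsilon$ once more to obtain an estimate for later use. Let $t_k=\|w_k^+-w_*\|/\rho_k$. Whether or not $w_k^+$ is accepted, $\|F_{k+1}\|\le\|F(w_k^+)\|$. Therefore, by (9),

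$$\frac{\rho_{k+1}}{\rho_k}\le\kappa_2^2t_k,\qquad\text{and}\qquad \kappa_2^2t_k>\nu\ \text{ if the safeguard is used.}\tag{18}$$

It follows that

$$\|U_k(x_k-x_*)\|\le\|U_ks_k\|+\|U_k\|\rho_{k+1}\le\|U_ks_k\|+C\epsilon\,t_k\rho_k.$$

For small $\epsilon$, the last term can be absorbed into the left-hand side of (13). This leaves

$$t_k\le C\left(\|Ka_k\|+\|U_ka_k\|+\frac{\|U_ks_k\|}{\rho_k}+\eta_k+\rho_k\right).\tag{19}$$

□

Since $\kappa_2$ does not depend on $\nu$, any prescribed q-linear factor for the error is obtained by taking $\nu$ small. We come now to the main result.

**Theorem 4.2.** *Let the conditions of Theorem 4.1 hold. If $H_k=\nabla^2_{xx}\ell(w_k)$ for all $k$, define*

$$S_N=\sum_{i=1}^N\sigma_i^2+\sum_{k=0}^{N-1}\eta_k^2+\rho_0^2.$$

*If instead $H_k$ is generated by the PSB update, add $\sqrt N(\|U_0\|_F+\rho_0)^2$ to $S_N$. In both cases there is $C$, depending only on $\delta,L,\nu$, such that for every $N\ge1$,*

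$$\sum_{k=0}^{N-1}\left(\frac{\|w_{k+1}-w_*\|}{\|w_k-w_*\|}\right)^2\le CS_N,\qquad \|w_N-w_*\|\le\left(\frac{CS_N}{N}\right)^{N/2}\|w_0-w_*\|.$$

*The safeguard is used in at most $CS_N$ of the first $N$ iterations.*

**Proof:** By (18) and the arithmetic-geometric mean inequality, it suffices to prove $\sum_{k<N}t_k^2\le CS_N$. We square (19) and sum. Lemma 3.5 gives $\sum_{k<N}\|Ka_k\|^2\le\kappa_3\sum_{i\le N}\sigma_i^2$. From (12) and (14),

$$\|a_k\|\le C,\qquad \|s_k\|\le C\rho_k,\qquad \sum_k\bar\rho_k\le C\rho_0,\qquad \sum_k\rho_k^2\le C\rho_0^2.$$

Only the two terms containing $U_k$ remain. For exact Hessians both are at most $C\rho_k$, which finishes that case.

For the PSB update, let $\Gamma=\|U_0\|_F+\rho_0$ and $V_k=(I-u_ku_k^\top)U_k(I-u_ku_k^\top)$. The map $U_k\mapsto V_k$ is an orthogonal projection in the Frobenius inner product. By (17), $\|U_k\|_F\le C\Gamma$ and

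$$\|U_k-V_k\|_F^2=\|U_k\|_F^2-\|V_k\|_F^2\le\|U_k\|_F^2-\|U_{k+1}\|_F^2+C\Gamma\bar\rho_k.$$

We sum this inequality and use $U_ks_k=(U_k-V_k)s_k$ and (17) to obtain

$$\sum_k\frac{\|U_ks_k\|^2}{\rho_k^2}\le C\Gamma^2,\qquad \sum_k\|U_{k+1}-U_k\|_F^2\le C\Gamma^2.$$

Lemma 3.5 does not apply directly to $U_ka_k$, because the matrix varies. Let $l=\lceil\sqrt N\rceil$, and split $\{0,\dots,N-1\}$ into at most $l$ intervals of length at most $l$. If $k$ belongs to an interval $\mathcal B$ with first element $k_0$, then

$$\|U_ka_k\|^2\le2\|U_{k_0}a_k\|^2+2l\sum_{j\in\mathcal B}\|(U_{j+1}-U_j)a_k\|^2.$$

Applying (15) to each fixed matrix on the right gives

$$\sum_{k\in\mathcal B}\|U_ka_k\|^2\le2\kappa_3\Big(\|U_{k_0}\|_F^2+l\sum_{j\in\mathcal B}\|U_{j+1}-U_j\|_F^2\Big).$$

The sum over all intervals is at most $Cl\Gamma^2\le C\sqrt N\,\Gamma^2$. □

**Corollary 4.3.** *In Theorem 4.2, suppose that $\sum_k\eta_k^2\le1$ and $\|K\|_{S_p}\le R$, where $2\le p<\infty$. With exact Hessians,*

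$$\|w_N-w_*\|\le\left(\frac{C(1+R)}{N^{1/p}}\right)^N\|w_0-w_*\|,\tag{20}$$

*and the safeguard is used in at most $C(1+R)^2N^{1-2/p}$ of the first $N$ iterations. With the PSB update, the same statements hold with $p$ replaced by $\max\{p,4\}$ and $R$ replaced by $R+\|U_0\|_F$.*

**Proof:** Hölder's inequality gives $\sum_{i\le N}\sigma_i^2\le R^2N^{1-2/p}$. For the PSB update, note also that $\sqrt N\le N^{1-2/\max\{p,4\}}$. □

For the elliptic control problem of Section 2.1 with exact Hessians, the error is thus reduced by $(C/N)^{N/2}$, with one constant for all meshes and all data $y$. The total number of safeguarded iterations is bounded in the same uniform way.

On a fixed problem, the algorithm retains the q-superlinear rate under a Dennis-Moré condition [5], as well as the q-quadratic rate. Asymptotic results of this kind without strict complementarity are known [11, 15, 23]. We include the statement to show that these rates are not lost.

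**Theorem 4.4.** *Let the conditions of Theorem 4.1 hold.*

1. *If $\eta_k\to0$ and $\|(H_k-H_*)s_k\|=o(\|w_{k+1}-w_k\|)$, then $w_k\to w_*$ q-superlinearly.*
2. *Let $K_i$ be the $i$-th column of $K$, and let $\chi=\max\{\|K_i\|/\gamma_i:\gamma_i>0\}$, with $\chi=0$ if $\gamma=0$. With exact Hessians,*
$$\rho_{k+1}\le C\big((1+\chi)\rho_k+\eta_k\big)\rho_k\qquad\text{for all }k,$$
*where $C$ depends only on $\delta,L,\nu$. The rate is q-quadratic if $\eta_k=\mathcal O(\|F_k\|)$.*

**Proof:** On a fixed problem, (12) gives $\|\zeta_k\|=\mathcal O(\rho_k^2)$, so $a_k\to0$. Since $\|w_{k+1}-w_k\|\le C\rho_k$, the first statement follows from (18) and (19).

For the second, (12) gives $\|K\zeta_k\|\le\sum_i\|K_i\|(\zeta_k)_i\le\chi\|h_k\|^2$. Insert this bound and $\|U_k\|\le L\rho_k$ in (19), and use (18). □

Finally, we show that the uniform rate (20) cannot be improved substantially by any other choice of diagonal scalings and steps. Consider (1) with $m=0$ and $f(x)=\frac12x^\top Hx+c^\top x$, where $H$ is positive definite.

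A *query* consists of a weight $\Theta$, a vector $b$, and a number $\iota\in\{0,1\}$. Its answer is the unique pair $(x,z)$ with

$$z=Hx+\iota c,\qquad (I-\Theta)x+\Theta z=b.\tag{21}$$

Queries with $\Theta=0$ give gradients and Hessian-vector products. General queries solve any system with matrix $D^2H+E$, where $D^2$ and $E$ are nonnegative diagonal matrices with $D^2+E$ nonsingular. We consider deterministic methods that know $n$ and $x_0$ and have access to $H$ and $c$ only through queries. The proof uses the resisting-oracle technique of Nemirovski and Yudin [18].

**Theorem 4.5.** *Let $2\le p\le\infty$, $N\ge1$, $n=21(N+1)(N+2)$, and $x_0>0$. For every deterministic method that returns a point $\bar x$ after $N$ queries, there is a problem with $\frac12I\preceq H\preceq2I$ and $\|H-I\|_{S_p}\le1$ such that $0<\|x_0-x_*\|\le2\|x_0\|$ and*

$$\|\bar x-x_*\|\ge\frac18\left(\frac1{6(2N+2)^{1/p}}\right)^{N+1}\|x_0-x_*\|.$$

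These problems satisfy Assumption 2.1 with $\delta=\frac12$ and $L=2$, and they have $\|K\|_{S_p}\le1$. Since $x_0$ may be arbitrarily small, the bound applies to local convergence.

**Proof:** Let $M=N+1$. Split the coordinates into blocks $0,\dots,M$ of size $21M$. Denote the queries by $(\Theta_l,b_l,\iota_l)$, $l=1,\dots,N$, and put $\Theta_M=0$ and $b_M=\bar x$. Once $\Theta_l$ and $b_l$ are known for $1\le l\le j$, we choose unit vectors $u_j,v_j$ supported in block $j$ such that

$$v_j^\top u_j=0,\qquad u_j^\top|u_j|=0,\qquad v_j^\top|u_j|\ge\tfrac12,\tag{22}$$

$$u_j^\top b_l=v_j^\top b_l=v_j^\top\Theta_lu_j=0\qquad(1\le l\le j).\tag{23}$$

To see that this is possible, intersect a cube $[-1,1]^q$ with a subspace of codimension at most $r$. An extreme point of the intersection has at least $q-r$ entries equal to $\pm1$.

We first use this fact to find $v\in[-1,1]^{21M}$, orthogonal to the $b_l$, with at least $20M$ entries $\pm1$. After a change of sign, at least $10M$ entries equal $1$. Arrange $10M$ of these coordinates in $5M$ pairs. Let $u$ be supported on these pairs and take opposite values within each pair. The first two conditions in (22) then hold.

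Conditions (23) impose at most $2M$ linear equations on the $5M$ free values of $u$. Thus we can choose $u$ with $\|u\|_\infty\le1$ and $\|u\|_1\ge6M$. Since $v^\top|u|=\|u\|_1\ge\|u\|^2$,

$$\frac{v^\top|u|}{\|v\|\,\|u\|}\ge\left(\frac{\|u\|_1}{21M}\right)^{1/2}\ge\frac12.$$

Normalizing $u$ and $v$ gives $u_j$ and $v_j$.

Now let $\omega=\frac13(2M)^{-1/p}$ and $\alpha_0=\|x_0\|$. Define

$$T_l=\omega\sum_{j=0}^{l-1}\big(u_{j+1}v_j^\top+v_ju_{j+1}^\top\big),\qquad T=T_M,$$

$$H=(I+T)^{-1}(I-T),\qquad c=-\alpha_0(I+T)^{-1}u_0.$$

The vectors $u_j,v_j$ are orthonormal, so $T$ has $2M$ nonzero eigenvalues, all equal to $\pm\omega$. Hence $\frac12I\preceq H\preceq2I$ and $\|H-I\|_{S_p}\le3\omega(2M)^{1/p}=1$. In the variables $y=x-z$ and $a=x+z$, the equations (21) for query $l$ read

$$y=Ta+\iota_l\alpha_0u_0,\qquad a=2b_l+(2\Theta_l-I)y.\tag{24}$$

We answer query $l$ by solving (24) with $T_l$ in place of $T$. This uses only vectors already chosen, and the solution is unique because $\|T_l\|<1$. The resulting $y$ vanishes on the blocks beyond $l$, and on block $l$ it is a multiple of $u_l$. By (22) and (23),

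$$v_j^\top a=u_{j+1}^\top a=0\qquad(l\le j<M).$$

Thus $Ta=T_la$, and every answer is correct for the final problem.

It remains to identify the solution. Let

$$\alpha_{j+1}=\omega\,(v_j^\top|u_j|)\,\alpha_j\in[\tfrac12\omega\alpha_j,\ \omega\alpha_j],\qquad y_*=\sum_{j=0}^M\alpha_ju_j.$$

By (22), $y_*=T|y_*|+\alpha_0u_0$. Therefore $x_*=\max\{y_*,0\}$ and $z_*=\max\{-y_*,0\}$ satisfy $z_*=Hx_*+c$, and $x_*$ is the minimizer. It has zero components, so $x_*\ne x_0$. The pairing gives $\|x_*\|^2=\frac12\sum_j\alpha_j^2\le\alpha_0^2$, and hence $\|x_0-x_*\|\le2\alpha_0$.

Finally, $v_M^\top\bar x=0$ by (23), and so

$$\|\bar x-x_*\|\ge v_M^\top x_*=\tfrac12\alpha_M\,v_M^\top|u_M|\ge\tfrac14(\omega/2)^M\alpha_0.$$

This proves the theorem. □

Fix $p<\infty$ and consider the quadratic problems with $\frac12I\preceq H\preceq2I$ and $\|H-I\|_{S_p}\le1$, in all dimensions. By Theorem 4.5, reducing the error by a factor $\varepsilon\to0$ requires in the worst case at least

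$$(1-o(1))\,p\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$$

queries. An iteration of Algorithm 2.1 uses two queries, plus a bounded number when the safeguard is called. By Corollary 4.3, the algorithm with exact Hessians therefore meets this bound within a factor $2+o(1)$. The case $p=\infty$ of Theorem 4.5 shows that, without some decay of the singular values, no method in this model has a superlinear rate that is uniform in the dimension.
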